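# A short proof of the derivative approximations for iterated smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterated smoothing estimates the score and observed information of a partially observed Markov process from the conditional moments of a parameter that follows a small random walk. Nguyen and Ionides (2017) showed that the errors are quadratic in the perturbation scale. We give a short, self-contained proof that covers non-Gaussian perturbations. One Taylor formula for the likelihood is integrated against three polynomials, and all four approximations of Nguyen and Ionides are read off from the result. The argument needs no integration by parts, no previously established posterior expansion and no inversion of the random walk covariance. It also allows larger random walk steps, and it shows that the kurtosis condition must be imposed in every direction, not just coordinatewise.

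**Keywords** Iterated smoothing; Score; Observed information; State space model; Fourth cumulant

## 1 Introduction

Many partially observed Markov process (POMP) models can be simulated although their transition densities cannot be evaluated. The derivatives of the log likelihood must then be obtained indirectly. Ionides et al. (2006, 2011) perturbed the parameter at random and recovered the score from the shift in its conditional mean. Doucet et al. (2013) recovered the observed information from its conditional variance. Nguyen and Ionides (2017), henceforth NI, extended these approximations to smoothing with random walk perturbations. Their Theorems 3–6 are the main theoretical result behind the second-order iterated smoothing algorithm, and are our subject.

The proof in NI has three stages. It imports the posterior moment expansions of Doucet et al. (2013). It inverts the block covariance matrix of the random walk and finds a cancelation in the column sums. For the time-averaged estimators, it then passes to uniform versions of the expansions and makes a second block calculation.

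The simplest earlier treatment of the first stage that we know is due to Doucet et al. (2015). They apply Stein's lemma twice, prove an expansion for general posterior expectations, and apply it to derivatives of the log likelihood. This needs Gaussian perturbations and six derivatives, so it does not give the theorems of NI in full. In their Remark 1, Doucet et al. (2015) describe their earlier non-Gaussian proofs as "much more intricate". Hansen and Tong (2026, Proposition 3) obtain the expansion of the mean under a growth bound on the likelihood alone, again in the Gaussian case.

We make three contributions. First, we prove the non-Gaussian expansions directly, with four derivatives. Expanding the likelihood itself and centering the second moment makes the unwanted terms vanish, and no correction term of the normalizing constant has to be computed. Second, these expansions are uniform over perturbations whose covariance may be singular, so one short calculation replaces both remaining stages. Third, we identify exactly the fourth-moment condition that the information estimator requires.

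The ingredients have precedents. Integrating a Taylor expansion against low-degree polynomials is standard in kernel estimation. The closest version we know is Lemma 2.2 and Corollary 2.3 of Strähl et al. (2020), for densities with bounded derivatives and kernels with sign and permutation symmetry. The centered second moment and the mixed fourth moments both appear there. Reading off a block row of the perturbation covariance and applying the chain rule is the method of Ionides et al. (2011, Theorem 3), who used it for filtering means with compactly supported noise. We combine these ideas and prove every step.

Section 2 defines the estimators. Section 3 states the expansion for a latent variable model, and Sect. 4 gives the main theorem and relates it to NI. Section 5 has two examples showing sharpness, and Sect. 6 concludes. The appendix contains the whole proof.

## 2 Notation and problem statement

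Consider a POMP model with parameter $\theta\in\mathbb R^d$, initial density $\mu$, transition densities $f_n$, measurement densities $g_n$ and fixed data $y^*_{1:N}$. When the parameter takes the value $\vartheta_n$ at time $n$, the likelihood is

$$
\check{\mathcal L}(\vartheta_{0:N})=\int\mu(x_0;\vartheta_0)\prod_{n=1}^N f_n(x_n\mid x_{n-1};\vartheta_n)\,g_n(y_n^*\mid x_n;\vartheta_n)\,dx_{0:N}.
$$

The log likelihood of the original model is $\ell(\theta)=\log\check{\mathcal L}(\theta,\dots,\theta)$.

Let $Z_0,\dots,Z_N$ be independent random vectors in $\mathbb R^d$ with common law $\psi$ and covariance $\Psi$. For scales $\tau,\tau_0>0$ and $\tau_1,\dots,\tau_N\ge0$, put

$$
W_n=\sum_{i=0}^n\tau_iZ_i,\qquad \check\Theta_n=\theta+\tau W_n,\qquad r_n=\sum_{i=1}^n\tau_i^2 .
$$

In particular $r_0=0$. We write $\check{\mathbb E}$ and $\check{\mathrm{Var}}$ for moments given the data, that is, after weighting by $\check{\mathcal L}(\check\Theta_{0:N})$ and normalizing. The estimators at time $n$ are

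$$
S_n=(\tau\tau_0)^{-2}\,\Psi^{-1}\,\check{\mathbb E}(\check\Theta_n-\theta), \tag{1}
$$

$$
I_n=-(\tau\tau_0)^{-4}\,\Psi^{-1}\left\{\check{\mathrm{Var}}(\check\Theta_n)-\tau^2(\tau_0^2+r_n)\Psi\right\}\Psi^{-1}. \tag{2}
$$

The problem is to compare them with $\nabla\ell(\theta)$ and $-\nabla^2\ell(\theta)$. As in the proofs of NI, we fix $\theta$, $N$ and $\tau_0$, and bounds are for sufficiently small $\tau$. The norm $|\cdot|$ is the sum of the absolute values of the entries.

Definition (2) corrects two misprints in the author manuscript of NI. In their Eq. (5), the factor $\tau_0^{-4}$ should multiply both terms in braces. In their Theorem 6, the subtracted variance should carry a factor $\tau^2$, as it does in their proof.

## 3 A perturbed latent variable model

Let $\Lambda:\mathbb R^p\to[0,\infty)$ be measurable. We think of $\Lambda(u)$ as the likelihood of a latent variable model whose parameter has been displaced by $u$. For a random displacement $\tau U$, Bayes' rule reads

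$$
\check{\mathbb E}\,\phi(U)=\frac{\mathbb E[\phi(U)\Lambda(\tau U)]}{\mathbb E[\Lambda(\tau U)]}. \tag{3}
$$

We use two conditions, with a common exponent $\eta>0$.

**Assumption 1** The function $\lambda=\log\Lambda$ is finite and four times continuously differentiable near $0$. There are $D,\epsilon>0$ such that $\Lambda(u)\le De^{\epsilon|u|^\eta}$ for all $u$.

**Assumption 2** The vectors $U$ and $-U$ have the same law, and $\mathbb E\,e^{a|U|^\eta}\le M$ for some $a>0$ and $M<\infty$.

Write $s=\nabla\lambda(0)$, $H=\nabla^2\lambda(0)$ and $\Sigma=\mathbb E[UU^\top]$. The matrix $\Sigma$ may be singular. The fourth cumulants of $U$ are

$$
k_{ijlm}=\mathbb E[U_iU_jU_lU_m]-\Sigma_{ij}\Sigma_{lm}-\Sigma_{il}\Sigma_{jm}-\Sigma_{im}\Sigma_{jl}. \tag{4}
$$

For a symmetric matrix $A$, let $k[A]$ be the matrix with entries $\sum_{l,m}k_{ijlm}A_{lm}$.

**Theorem 1** *Under Assumptions 1 and 2,*

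$$
\check{\mathbb E}\,U=\tau\Sigma s+O(\tau^3), \tag{5}
$$

$$
\check{\mathrm{Var}}(U)=\Sigma+\tau^2\left(\Sigma H\Sigma+\tfrac12k[H+ss^\top]\right)+O(\tau^4). \tag{6}
$$

*The implied constants and the admissible range of $\tau$ depend only on $\Lambda$, $\eta$, $a$ and $M$.*

*Proof* Given in the appendix.

When $k=0$, these are the mean and variance expansions due to Doucet et al. (2013).

## 4 Derivative approximations for iterated smoothing

We return to the model of Sect. 2.

**Assumption 3** The function $\Lambda(u_{0:N})=\check{\mathcal L}(\theta+u_0,\dots,\theta+u_N)$ satisfies Assumption 1, the vector $Z_0$ satisfies Assumption 2, and $\Psi$ is nonsingular.

The hypotheses of each of Theorems 3–6 of NI imply Assumption 3. Their Assumption 5 gives the smoothness of $\lambda$ and the growth bound with an exponent $\eta<\delta$, since $\sum_n|u_n|^\eta\le(N+1)|u|^\eta$. Their Assumptions 1 and 2, or 6 and 7, give a symmetric kernel with nonsingular covariance and tails bounded by $e^{-\gamma|u|^\delta}$. Such a kernel has the required exponential moment because $\eta<\delta$. If the kernel is taken to be the density of the whole path $W_{0:N}$, then symmetry, nonsingularity and the exponential moment all pass to $Z_0=W_0/\tau_0$.

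**Assumption 4** The law $\psi$ is mesokurtic in every direction: $\mathbb E(v^\top Z_0)^4=3(v^\top\Psi v)^2$ for all $v\in\mathbb R^d$.

By polarization, this says that the fourth cumulants of $Z_0$ vanish. NI state mesokurtosis for the coordinate directions, and verify it by choosing a Gaussian kernel. The two formulations agree when $d=1$, when the coordinates are independent, and when $\psi$ is elliptically symmetric. In general the coordinatewise condition is insufficient. Section 5.2 shows that for every $\psi$ violating Assumption 4 there is a model in which the information approximation fails. Assumption 4 therefore excludes no kernel for which Theorems 4 and 6 of NI are true.

**Theorem 2** *Let Assumption 3 hold and fix $B\ge\tau_0$. There are $C,\bar\tau>0$ such that, for all $0<\tau\le\bar\tau$, all $\tau_1,\dots,\tau_N\in[0,B]$ and all $0\le n\le N$,*

$$
|S_n-\nabla\ell(\theta)|\le C(\tau^2+r_n).
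$$

*If Assumption 4 also holds, then*

$$
|I_n+\nabla^2\ell(\theta)|\le C(\tau^2+r_n).
$$

*Proof* Given in the appendix.

Taking $n=0$, where $r_0=0$, gives the first pair of results.

**Corollary 1** (NI, Theorems 3 and 4) *For fixed $\tau_{0:N}$, Assumption 3 implies $S_0=\nabla\ell(\theta)+O(\tau^2)$. Assumptions 3 and 4 imply $I_0=-\nabla^2\ell(\theta)+O(\tau^2)$.*

Averaging over $n$ gives the second pair. NI require $\tau_n=O(\tau^2)$, but $\tau_n=O(\tau)$ already makes every $r_n=O(\tau^2)$.

**Corollary 2** (NI, Theorems 5 and 6) *Let Assumption 3 hold and let $\tau_n=O(\tau)$ for $1\le n\le N$. Then*

$$
\frac1{N+1}\sum_{n=0}^NS_n=\nabla\ell(\theta)+O(\tau^2).
$$

*If Assumption 4 also holds, then*

$$
\frac1{N+1}\sum_{n=0}^NI_n=-\nabla^2\ell(\theta)+O(\tau^2).
$$

## 5 Examples

Neither example is needed for the proofs of the theorems.

### 5.1 A Gaussian model: the rates are sharp

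Take $d=N=1$, let $\psi$ be standard normal, and let $Y_1\sim\mathcal N(\theta,1)$ whatever the latent state. The score is $y_1^*-\theta$ and the observed information is $1$. With $v=\tau^2(\tau_0^2+\tau_1^2)$, Gaussian conditioning gives

$$
S_n=\Big(1+\frac{r_n}{\tau_0^2}\Big)\frac{y_1^*-\theta}{1+v},\qquad I_n=\Big(1+\frac{r_n}{\tau_0^2}\Big)^2\frac1{1+v},\qquad n=0,1.
$$

Both error terms in Theorem 2 therefore occur. For bounded $\tau_1$, the conclusions of Corollary 2 hold in this model only if $\tau_1=O(\tau)$.

### 5.2 A binary model: the kurtosis condition is necessary

Let $\psi$ satisfy the conditions on $Z_0$ in Assumption 3, and let $G$ be a positive definite $d\times d$ matrix. Take $X_0\in\{0,1\}$ with

$$
\mathbb P(X_0=1)=\tfrac12\exp(-\tfrac12\theta^\top G\theta).
$$

Set $Y_n=X_n=X_0$, and suppose every observation equals $1$. The perturbed likelihood is bounded and has a smooth logarithm. At $\theta=0$ the score is zero and the observed information is $G$.

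The perturbed likelihood depends only on $\vartheta_0$. Given the data, $Z_{1:N}$ thus keep their law and remain independent of $Z_0$, so $I_n=I_0$ for all $n$. Theorem 1, with $U=Z_0$ and scale $\tau\tau_0$, gives

$$
I_n=G+\tfrac12\Psi^{-1}k[G]\Psi^{-1}+O(\tau^2), \tag{7}
$$

where $k$ is the cumulant array of $Z_0$. Positive definite matrices span the symmetric matrices. If $k\ne0$, some $G$ therefore has $k[G]\ne0$, and then neither $I_0$ nor the average of the $I_n$ converges to the observed information.

For a concrete case, take $d=2$. Let $\psi$ be the mixture of the uniform laws on $[-1,1]^2$ and $[-\sqrt6,\sqrt6]^2$, with weights $3/5$ and $2/5$. Then $\Psi=\mathrm{Id}$ and each coordinate has fourth moment $3$, so $\psi$ is coordinatewise mesokurtic. However, $k_{1122}=5/3-1=2/3$. For $G=\mathrm{Id}$, Eq. (7) gives $I_n\to\frac43\mathrm{Id}$. Rescaling $Z_0$ leaves this limit unchanged, so the support can be made small enough to satisfy all the moment and tail bounds in NI.

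## 6 Conclusion

The four derivative approximations of iterated smoothing are cases of one bound, with error $O(\tau^2+r_n)$. The term $\tau^2$ comes from Taylor's formula and symmetry. The term $r_n$ measures how far $\mathrm{Cov}(W_n,W_m)$ is from being constant in $m$. For $n=0$ this covariance is exactly constant, which explains the cancelation that NI found in the inverse matrix.

Our results concern exact smoothing moments with $N$ fixed. The fixed-lag and particle errors in Theorems 7 and 8 of NI, which they draw from earlier work, are separate questions that we have not treated.

## Appendix: Proofs

### Proof of Theorem 1

Multiplying $\Lambda$ by a constant does not change (3), so assume $\Lambda(0)=1$. Put $A=\nabla^2\Lambda(0)=H+ss^\top$ and write

$$
\Lambda(u)=1+s^\top u+\tfrac12u^\top Au+P(u)+R(u), \tag{8}
$$

where $P$ is the homogeneous cubic term of the Taylor expansion. For some $C_1$,

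$$
|R(u)|\le C_1|u|^4e^{\epsilon|u|^\eta}\qquad\text{for all }u\in\mathbb R^p.
$$

In a small ball about $0$, this is Taylor's theorem. Outside that ball, $\Lambda$ and each polynomial term of (8) separately satisfy a bound of this form. Hence, once $\epsilon\tau^\eta\le a/2$,

$$
\mathbb E\big[(1+|U|^2)\,|R(\tau U)|\big]\le C_1\tau^4\,\mathbb E\big[(1+|U|^2)|U|^4e^{a|U|^\eta/2}\big]\le C_2M\tau^4 .
$$

The last step holds because any power of $|u|$ is at most a constant times $e^{a|u|^\eta/2}$. For the same reason, each moment of $U$ is bounded in terms of $\eta$, $a$ and $M$.

Let $Q=UU^\top-\Sigma$. Put $u=\tau U$ in (8), multiply in turn by $1$, $U$ and $Q$, and take expectations. Odd polynomials in $U$ have mean zero, and so does $Q$. What remains is

$$
\begin{aligned}
\mathbb E[\Lambda(\tau U)]&=1+O(\tau^2),\\
\mathbb E[U\Lambda(\tau U)]&=\tau\Sigma s+O(\tau^3),\\
\mathbb E[Q\Lambda(\tau U)]&=\tfrac12\tau^2\,\mathbb E[Q\,(U^\top AU)]+O(\tau^4).
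\end{aligned}
$$

Dividing the second line by the first gives (5). By the definition (4), $\mathbb E[Q\,(U^\top AU)]=2\Sigma A\Sigma+k[A]$. Dividing the third line by the first therefore gives

$$
\check{\mathrm{Var}}(U)-\Sigma=\check{\mathbb E}\,Q-(\check{\mathbb E}\,U)(\check{\mathbb E}\,U)^\top=\tau^2\left(\Sigma A\Sigma+\tfrac12k[A]-\Sigma ss^\top\Sigma\right)+O(\tau^4).
$$

Since $A-ss^\top=H$, this is (6). ∎

### Proof of Theorem 2

Take $U=(W_0,\dots,W_N)$, stacked as a column. It is symmetric, and $|U|\le b\max_i|Z_i|$ with $b=(N+1)^2B$. Thus

$$
\mathbb E\,e^{ab^{-\eta}|U|^\eta}\le(N+1)\,\mathbb E\,e^{a|Z_0|^\eta},
$$

and Theorem 1 applies uniformly over $\tau_{1:N}\in[0,B]^N$. Cumulants are multilinear and add over independent summands, so under Assumption 4 the fourth cumulants of $U$ vanish.

Let $J$ be the matrix of the map $z\mapsto(z,\dots,z)$. Since $\ell(\theta+z)=\lambda(Jz)$,

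$$
\nabla\ell(\theta)=J^\top s,\qquad\nabla^2\ell(\theta)=J^\top HJ.
$$

Since $\mathrm{Cov}(W_n,W_m)=(\tau_0^2+r_{\min(n,m)})\Psi$, block row $n$ of $\Sigma$ is

$$
\Sigma_{n\bullet}=\tau_0^2\Psi J^\top+O(r_n).
$$

Block $n$ of (5) now reads

$$
\check{\mathbb E}\,W_n=\tau\Sigma_{n\bullet}s+O(\tau^3)=\tau\left\{\tau_0^2\Psi\nabla\ell(\theta)+O(\tau^2+r_n)\right\}.
$$

Under Assumption 4, block $(n,n)$ of (6) reads

$$
\check{\mathrm{Var}}(W_n)-(\tau_0^2+r_n)\Psi=\tau^2\Sigma_{n\bullet}H\Sigma_{n\bullet}^\top+O(\tau^4)=\tau^2\left\{\tau_0^4\Psi\nabla^2\ell(\theta)\Psi+O(\tau^2+r_n)\right\}.
$$

Substituting $\check\Theta_n-\theta=\tau W_n$ into (1) and (2) gives the two bounds. ∎
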